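# Simulation Complexity of Smooth Yield Optimization with Fresh and Stored Process Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeroth-order method ZO-MC-SGD of Tan et al. evaluates two designs under each new process sample. Its budget of $O(n/\nu^2)$ simulations, for $n$ design variables and squared stationarity error $\nu$, concerns a softplus surrogate. We study the cost of stationarity for the yield itself. We assume that the specification margins are Lipschitz and that the yield has three bounded derivatives in the design and a guard band. For methods that spend each new sample on one pair of designs, we prove that the optimal budget is $n/\nu^2$ up to logarithmic factors, whenever $C\log^2(1/\nu)\le n\le\nu^{-1}\log^{-C}(1/\nu)$. A method that stores samples and tracks those near the specification boundary needs only $\widetilde O(n/\nu^{7/4})$ simulations. The exponent $7/4$ cannot be improved: for $n\ge C\log^2(1/\nu)$, every method needs $\widetilde\Omega(\nu^{-7/4})$ simulations, even if it chooses the process variables. These last two bounds differ by a factor of $n$ and logarithms. Both lower bounds hold with one specification, two Gaussian process variables, and margins that are smooth in the design.

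## I. Introduction

An analog design is manufacturable only if most fabricated copies meet its specifications. This fraction, the yield, has to be optimized through expensive simulations. Tan et al. [1] proposed ZO-MC-SGD for this task. It converts specification margins into a softplus loss and compares two perturbed designs under each new process sample. Their analysis gives a budget of $O(n/\nu^2)$ for stationarity of the expected loss. The connection to yield is checked empirically, by rank correlation.

Two obstacles arise when the guarantee must concern the yield. First, the yield gradient is determined by samples close to the specification boundary, so most samples say little about it. Second, the informative samples change as the design moves. How many simulations do these effects cost, and does drawing a new sample for every pair lose anything?

The paper makes three contributions. All hold under Assumption 1 below (Lipschitz margins and a yield with three bounded derivatives).

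- **The limit of paired sampling.** Every method that samples as the descent loop of ZO-MC-SGD does needs $\widetilde\Omega(n/\nu^2)$ simulations, when $C\log^2(1/\nu)\le n\le\nu^{-1}\log^{-C}(1/\nu)$. This covers every choice of loss, perturbation, batch size and update rule. A paired method attains $O(n/\nu^2)$ for the yield.
- **An improvement by storing samples.** A method that revisits stored samples needs $\widetilde O(n/\nu^{7/4})$ simulations, independently of the process dimension.
- **The limit of all methods.** For $n\ge C\log^2(1/\nu)$, every method needs $\widetilde\Omega(\nu^{-7/4})$ simulations. This matches the upper bound up to logarithms when $n$ is also polylogarithmic in $1/\nu$.

## II. Background and Related Work

### A. Yield and Simulation Access

Let $\mathcal X=[-1,1]^n$, and let the process variables $\xi$ have distribution $\rho$. Write $m(x,\xi)$ for the smallest signed specification margin, so a circuit passes when $m\ge0$. The yield with guard band $\tau$ is
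$$Y(x,\tau)=\mathbb P_{\xi\sim\rho}[m(x,\xi)\ge\tau],\qquad Y(x)=Y(x,0).$$
We measure stationarity by the projected gradient mapping with unit step,
$$\mathcal G(x)=\Pi_{\mathcal X}(x+\nabla Y(x))-x .$$
A method *reaches accuracy $\nu$* if it returns $\hat x\in\mathcal X$ with $\|\mathcal G(\hat x)\|^2\le\nu$ with probability at least $2/3$. One simulation returns $m(x,\xi)$, and $x$ may be anywhere in $\mathbb R^n$. We consider two classes of adaptive randomized methods with a fixed budget $B$.

- A **paired method** works in rounds. It chooses two designs, a new $\xi\sim\rho$ is drawn, and it observes $\xi$ and the two margins. The descent loop of [1] is of this kind.
- A **general method** knows $\rho$ and simulates any pairs $(x,\xi)$ that it chooses. This includes sample reuse, importance sampling and model-based search.

### B. Smoothing and Screening

Smoothing the pass/fail indicator with a kernel is standard in chance-constrained optimization [2], [3]. Estimating one yield gradient then resembles density estimation. The classical rate $N^{-2/5}$ [4] corresponds to $\nu^{-5/4}$ samples, but it does not say how often this cost must be paid during a search.

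Statistical blockade [5] filters samples to estimate failure probabilities at a fixed design. Our screening follows a moving design. It is a multilevel form of the neighbor lists used in molecular dynamics [6].

### C. Zeroth-Order Optimization and Lower Bounds

The rate $O(n/\nu^2)$ for smooth expected losses is due to Ghadimi and Lan [7]. With smooth sample losses, variance reduction gives $O(n/\nu^{3/2})$ on $\mathbb R^n$ [8]. Our update is a projected version of the normalized method of Cutkosky and Mehta [9], which uses the gradient transport of [10]. The two-point estimator and its second-moment bound come from [11], [12].

Lower bounds for stationarity force a method to discover hidden directions in sequence [13]. The exponent $7/4$ appears in [14] for zero-respecting methods in high dimension, when the sample Hessians are uncontrolled. Joint bounds in dimension and accuracy were proved for convex problems in [15] and for nonconvex problems in [16], [17].

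The closest result is that of Xia and Yuan [17]. They prove $\Omega(n/\nu^2)$ for Lipschitz samples and a mean with Lipschitz gradient, when $n\gtrsim\nu^{-1}\log(1/\nu)$. That bound allows sample reuse, so Theorem 1 below shows that it cannot hold in our class. Our proof shares their plan of simulating the oracle stage by stage and charging each stage an information cost.

Hierarchical constructions in low dimension were given for exact oracles by Wu et al. [18] and by Zhou, Liu and Suzuki [19]. Like [18], we use separate coordinates at each level of a hierarchy. What is new here is the realization of such a function as a *yield of smooth margins*, in a way that makes each simulation less informative by a factor of about $\nu^{1/4}$.

## III. Method

Throughout, $\varepsilon\le1/100$ is a target gradient norm and $r=\sqrt\varepsilon$.

### A. From Specification Margins to a Yield Gradient

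We replace the softplus by a ramp of half-width $r$,
$$\ell(x,\xi)=\min\Big\{1,\max\Big\{0,\frac{m(x,\xi)+r}{2r}\Big\}\Big\}.$$
For $v$ uniform on the unit sphere, two simulations give
$$g(z,\xi,v)=\frac n{2r}\big(\ell(z+rv,\xi)-\ell(z-rv,\xi)\big)v. \tag{1}$$
The **fresh estimator** evaluates (1) with a new $\xi\sim\rho$.

### B. Projected Normalized Ascent

**Algorithm 1.** Given a second-moment bound $\sigma^2\ge1$, set $\alpha=1/\lceil\sigma^2/\varepsilon^2\rceil$, $\eta=\alpha r$ and $T=\lceil1/(\eta\varepsilon)\rceil$. Start from $x_{-1}=x_0\in\mathcal X$ and $d_{-1}=0$. For $t=0,\dots,T-1$:

1. Set $z_t=x_t+(1/\alpha-1)(x_t-x_{t-1})$.
2. Obtain an estimate $\hat g_t$ at $z_t$, and set $d_t=(1-\alpha)d_{t-1}+\alpha\hat g_t$.
3. Set $y_t=\Pi_{\mathcal X}(x_t+d_t)-x_t$ and $x_{t+1}=x_t+\eta y_t/\max\{\|y_t\|,\eta\}$.

Return one of $x_0,\dots,x_{T-1}$ uniformly at random.

### C. Stored Process Samples

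The estimate (1) vanishes unless $|m(z,\xi)|\le2r$, so most fresh pairs are wasted. To avoid this, draw a pool $\xi_1,\dots,\xi_N$ once. Divide the run into epochs of $1/\alpha$ iterations, and let $c_s$ be the first iterate of epoch $s\ge0$. The design moves at most $r$ in an epoch.

Let $k_*=\lceil\log_2(1/r)\rceil$, and let $L_{k_*+1}$ be the whole pool. At the start of epoch $s$, for each $k=k_*,\dots,0$ such that $2^k$ divides $s$, recompute
$$L_k=\{i\in L_{k+1}:|m(c_s,\xi_i)|\le(3+2^k)r\}. \tag{2}$$
Thus samples with large margins are checked rarely. The **stored estimator** draws $i$ uniformly from $L_0$ and returns $(|L_0|/N)\,g(z_t,\xi_i,v)$. It returns zero if $L_0$ is empty.

## IV. Theoretical Analysis

We first bound the cost of the two estimators and then show that neither exponent can be lowered. Proofs are in the appendices. Derivatives are measured in operator norm, and $C$ denotes absolute constants.

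**Assumption 1.** For every $\xi$, the margin $m(\cdot,\xi)$ is $1$-Lipschitz on $[-2,2]^n$. The function $Y(x,\tau)$ is $C^3$ on $[-2,2]^n\times[-1,1]$, and its derivatives of orders one to three have norm at most $1$.

### A. Estimator Guarantees and Sample Complexity

**Proposition 1 (Fresh samples).** Under Assumption 1, for $z\in[-\frac32,\frac32]^n$,
$$\|\mathbb E\,g(z,\xi,v)-\nabla Y(z)\|\le\varepsilon,\qquad\mathbb E\|g(z,\xi,v)\|^2\le4n/r .$$

**Proposition 2 (Stored samples).** Let Assumption 1 hold and let $N=\lceil Cn\log(n/\varepsilon)/(r\varepsilon^2)\rceil$. With probability at least $0.9$ over the pool, the following holds throughout Algorithm 1. Given the pool and the past, the stored estimator has bias at most $2\varepsilon$ and second moment at most $1024n$. Maintaining the lists for $E$ epochs costs $O(N+ENr\log(1/\varepsilon))$ simulations.

**Theorem 1 (Sample complexity).** Let Assumption 1 hold, with any $n\ge1$, any $\rho$, and $0<\nu\le1/2$. Algorithm 1 reaches accuracy $\nu$ within

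1. $O(n/\nu^2)$ simulations with the fresh estimator, which makes it a paired method;
2. $O\big(n\nu^{-7/4}\log(n/\nu)\log(1/\nu)\big)$ simulations with the stored estimator.

### B. Lower Bounds

Call an instance *regular* if it satisfies Assumption 1, has one specification, has $\rho=\mathcal N(0,I_2)$, and every $m(\cdot,\xi)$ is $C^\infty$ on $\mathbb R^n$ with its first three derivatives bounded by $1$. The softplus loss of a regular instance satisfies the smoothness assumption of [1]. As in [1], no smoothness in $\xi$ is required.

**Theorem 2 (Lower bounds).** There are absolute constants $C,\nu_0>0$ such that the following holds for $\nu\le\nu_0$ and $n\ge C\log^2(1/\nu)$. Suppose that a method with budget $B$ reaches accuracy $\nu$ on every regular instance.

1. For every general method, $B\ge\nu^{-7/4}\log^{-C}(1/\nu)$.
2. If the method is paired and $n\le\nu^{-1}\log^{-C}(1/\nu)$, then $B\ge n\nu^{-2}\log^{-C}(1/\nu)$.

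The construction explains both exponents. Ignoring logarithms, put $\varepsilon=\sqrt\nu$. The yield has slope $\varepsilon$ until a sequence of hidden directions has been found. Each direction affects only a fraction $r$ of the samples, and it changes their distribution by a relative amount $\varepsilon$. One simulation therefore reveals about $r\varepsilon^2$ nats.

Against paired methods, the hidden direction can change after each move of length $r$. This allows $1/(r\varepsilon)$ directions of about $n$ bits each, which cost $n\varepsilon^{-4}$ in total. Against general methods, the set of informative samples must also be renewed. With smooth margins, we do this over a move of constant length. This allows $1/\varepsilon$ directions, which cost $\varepsilon^{-7/2}$ in total.

## V. Discussion

The budget stated in [1] for a surrogate turns out to be the optimal budget for the yield under paired sampling, up to logarithms and in the range of Theorem 2. Improving it requires a different use of process samples. Storing them gains a factor of $\nu^{-1/4}$, up to logarithms, throughout that range. The exponent $3/2$ known for smooth expected losses [8] is out of reach for the yield, even with equally smooth margins.

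Three questions remain open. The two bounds for general methods differ by a factor of $n$. The lower bounds do not cover fixed $n$ as $\nu\to0$. Finally, the hard instances depend irregularly on $\xi$, so methods that exploit smoothness in a few process variables may do better. Our results are worst-case statements and do not predict performance at the small budgets tested in [1].

## VI. Conclusion

For Lipschitz margins and a yield with three bounded derivatives, in the dimension ranges of Theorem 2, the optimal exponent of $1/\nu$ is $2$ for paired methods and $7/4$ for general methods. A ramp loss attains the first exponent, and screening stored process samples attains the second.

## Appendix A. Proofs of Section IV-A

Since $Y$ is $1$-Lipschitz in $\tau$,
$$\mathbb P(|m(x,\xi)|\le t)\le2t\qquad(x\in[-2,2]^n,\ t\ge0). \tag{3}$$

### Proof of Proposition 1

We have $\mathbb E_\xi\ell(x,\xi)=\frac1{2r}\int_{-r}^rY(x,\tau)\,d\tau$. By the divergence theorem, as in [11], $\mathbb E g$ is the average of $\nabla_xY(z+y,\tau)$ over $\|y\|\le r$ and $|\tau|\le r$. The linear Taylor term averages to zero. The remainder is at most $\frac12(r^2+r^2)=\varepsilon$.

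For fixed $\xi$, the function $v\mapsto\ell(z+rv,\xi)$ is $\frac12$-Lipschitz. For $n\ge2$, the Poincaré inequality on the sphere bounds its variance by $1/(4(n-1))$. Hence
$$\mathbb E_v\|g(z,\xi,v)\|^2\le\frac n{r^2}\,\mathbf 1\{|m(z,\xi)|\le2r\}, \tag{4}$$
and this is immediate for $n=1$. Now apply (3). ∎

### Proof of Proposition 2

*Uniform estimates.* Let $\bar g(z,\xi)=\mathbb E_vg(z,\xi,v)$. It is the gradient of a ball average of $\ell$, so $\|\bar g\|\le1/(2r)$. It vanishes unless $|m(z,\xi)|\le2r$, and it is $n/(2r^2)$-Lipschitz in $z$.

By (3), its projection on any unit vector has variance at most $1/r$. By Bernstein's inequality, the pool average of this projection deviates from its mean by more than $\varepsilon/4$ with probability at most $2e^{-Nr\varepsilon^2/C}$. Take a $\frac12$-net of the sphere and an $\varepsilon r^2/(2n)$-net of $[-\frac32,\frac32]^n$. Together they have $e^{O(n\log(n/\varepsilon))}$ pairs of points. Thus, with probability at least $0.95$,
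$$\sup_z\Big\|\frac1N\sum_i\bar g(z,\xi_i)-\mathbb E\bar g(z,\xi)\Big\|\le\varepsilon. \tag{5}$$

Let $t=(3+2^k)r$ with $k\le k_*$. If $|m(x,\xi_i)|\le t$, then $|m(x',\xi_i)|\le2t$ at the nearest point $x'$ of an $r$-net of $\mathcal X$. The number of such indices at $x'$ is binomial with mean at most $4Nt$. Chernoff's bound and a union bound give, with probability at least $0.95$,
$$\#\{i:|m(x,\xi_i)|\le(3+2^k)r\}\le8N(3+2^k)r\qquad(x\in\mathcal X,\ k\le k_*). \tag{6}$$

*The lists miss no sample.* We claim that (2) returns every index in the pool that satisfies its inequality. This is clear for $k=k_*$. For $k<k_*$, the list $L_{k+1}$ was computed at most $2^k$ epochs earlier. Margins have since changed by at most $2^kr$. So an index that now satisfies the inequality then had $|m|\le(3+2^{k+1})r$, and the claim follows by downward induction.

During epoch $s$ we have $\|z_t-c_s\|\le2r$. Hence $L_0$ contains every $i$ with $|m(z_t,\xi_i)|\le2r$, and the estimator has mean $N^{-1}\sum_i\bar g(z_t,\xi_i)$. Its bias is at most $2\varepsilon$ by (5) and Proposition 1. By (6), $|L_0|\le32Nr$, so (4) bounds its second moment by $1024n$.

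*Cost.* The list $L_k$ is recomputed at most $1+E/2^k$ times, each at cost $|L_{k+1}|=O(N2^kr)$. Sum over $k$. ∎

### Proof of Theorem 1

Suppose that $\hat g_t$ has conditional bias at most $2\varepsilon$ and conditional second moment at most $\sigma^2$. Put $e_t=d_t-\nabla Y(x_t)$. Since $x_t=(1-\alpha)x_{t-1}+\alpha z_t$, Taylor expansion at $x_t$ gives, as in [9],
$$\|(1-\alpha)\nabla Y(x_{t-1})+\alpha\nabla Y(z_t)-\nabla Y(x_t)\|\le\tfrac12(\eta^2+\alpha r^2)\le\alpha\varepsilon .$$
So $e_t$ differs from $(1-\alpha)e_{t-1}+\alpha(\hat g_t-\nabla Y(z_t))$ by at most $\alpha\varepsilon$. Unrolling this recursion and using orthogonality of martingale differences,
$$\mathbb E\|e_t\|\le(1-\alpha)^{t+1}+3\varepsilon+\sigma\sqrt\alpha .$$
The average of these bounds over $t<T$ is at most $5\varepsilon$.

Projection gives $\langle d_t,y_t\rangle\ge\|y_t\|^2$ and $\|y_t\|\ge\|\mathcal G(x_t)\|-\|e_t\|$. Therefore
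$$Y(x_{t+1})-Y(x_t)\ge\eta(\|y_t\|-\eta)-\eta\|e_t\|-\tfrac12\eta^2\ge\eta\big(\|\mathcal G(x_t)\|-2\|e_t\|-\tfrac32\eta\big).$$
Summing, and using $0\le Y\le1$, gives $\mathbb E\|\mathcal G(\hat x)\|\le13\varepsilon$. For $\varepsilon=\sqrt\nu/100$, the failure probability is at most $0.13$.

We have $T=O(\sigma^2\varepsilon^{-7/2})$. Taking $\sigma^2=4n/r$ proves part 1. For part 2, take $\sigma^2=1024n$. There are $O(1/(r\varepsilon))$ epochs, so the lists cost $O(N\varepsilon^{-1}\log(1/\varepsilon))$. Stop if this budget is exceeded. The total failure probability is at most $0.23$. ∎

## Appendix B. Proof of Theorem 2

Let $\varepsilon$ be small and $r=\sqrt\varepsilon$. In this appendix, $\widetilde O$ hides absolute powers of $\log(1/\varepsilon)$. Assume $n\ge C\log^2(1/\varepsilon)$, and in the paired case also $n\le\varepsilon^{-2}$.

Fix an even $C^\infty$ function $w:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $W(t)=\int_0^tw$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

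The two cases use the following parameters, where $\kappa_1$ is a small absolute constant.

| | depth $D$ | radii $R_h$, $0\le h\le D$ | block size $q$ | $\kappa$ |
|---|---|---|---|---|
| general | $\lfloor\log_2(1/\varepsilon)\rfloor$ | $1/10$ | $\lceil C\log(1/\varepsilon)\rceil$ | $\kappa_1/\sqrt q$ |
| paired | $\lfloor3\log_2(1/(10r))\rfloor$ | $2^{h/3}r$ | $\lfloor n/(D+1)\rfloor$ | $\kappa_1$ |

In both cases $r\le R_h\le1/10$, $(D+1)q\le n$ and $1/\kappa=\widetilde O(1)$. Also, $q$ is at least a large constant times $\log(1/\varepsilon)$.

### A. One Hidden Direction

Let $u\in\{\pm q^{-1/2}\}^q$ and $r\le R\le1/10$. For $y\in\mathbb R^q$, write $t=\langle u,y\rangle$ and define
$$U(y)=\sqrt{r^2+\|y\|^2},\qquad P(y)=\kappa t\,w(\|y\|/r),$$
$$s(y)=\psi\Big(\frac tR\Big)\psi\Big(\frac{4t}{\|y\|}\Big),\qquad A(y)=2\,\psi\Big(\frac{4t}{\|y\|}\Big)\int_0^t\psi\Big(\frac{4a}{\kappa r}\Big)w\Big(\frac a{2R}\Big)da .$$
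Both $s$ and $A$ vanish near the origin and outside the cone $\{t>\|y\|/4\}$. The term $-U$ draws $y$ to the origin, $P$ points from there into the cone, and $A$ leads along the cone until the switch $s$ equals $1$.

We have $0\le A\le8R$. For small $\kappa_1$ we have $|P|\le r$ and $\|\nabla P\|\le1/10$. The $k$th derivative of the Euclidean norm is $O(\|y\|^{1-k})$, so for $1\le k\le3$,
$$\|\nabla^kU\|,\ \|\nabla^kP\|\le Cr^{1-k},\qquad\|\nabla^kA\|\le C(\kappa r)^{1-k},\qquad\|\nabla^ks\|\le CR^{-k}. \tag{7}$$

**Lemma 1.** Let $y\in[-1,1]^q$ with $s(y)<1$. Let $p$ be a vector with $\|p\|\le1/10$, and suppose that $p=\kappa u$ if $\|y\|<r$. There is a unit vector $d$ such that $y+d/3\in[-1,1]^q$, $\partial_ds(y)\ge0$, and
$$\partial_d(A-U)(y)+\langle p,d\rangle\ge\kappa/2 .$$
If $\|y\|\ge r$, the left side is at least $1/2$.

*Proof.* Let $y_+=\max\{t,0\}u$, which lies in the cube. We take $d$ to be either $u$ or the direction from $y$ to $y_+$. Neither direction decreases $t$ or $t/\|y\|$, so neither decreases $s$ or $A$. In the second direction, $-\partial_dU=\|y-y_+\|/U$. Use the first case that applies.

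1. *$t\ge\|y\|/2$ and $t\ge\kappa r/2$.* Since $s<1$, we have $t<2R$ and $\|y\|<0.4$. For $d=u$, $\partial_dA=2$ and $\partial_dU\le1$. The left side is at least $0.9$.
2. *$\|y\|\ge r$.* Then $t<\|y\|/2$, so $\|y-y_+\|\ge\frac{\sqrt3}2\|y\|$. Moving toward $y_+$ gives at least $\sqrt{3/8}-0.1>1/2$.
3. *$\|y\|<r$ and $t\le\kappa r/2$.* The direction $u$ gives at least $\kappa-t/U\ge\kappa/2$.
4. *$\|y\|<r$ and $\kappa r/2<t<\|y\|/2$.* The direction toward $y_+$ is orthogonal to $p$. It gives at least $\sqrt3\,t/(\sqrt2\,r)\ge\kappa/2$.

Feasibility is clear when $\|y\|\le1/2$. Otherwise we are in case 2, and $\|y-y_+\|>1/3$. ∎

### B. A Sequence of Hidden Directions

Split the first $(D+1)q$ coordinates of $x$ into blocks $x^0,\dots,x^D\in\mathbb R^q$. Take a complete binary tree with leaves $1,\dots,J$, where $J=2^D$. Leaves have height $0$.

Order the nodes so that each internal node comes after its left subtree and before its right subtree. Leaves and internal nodes then alternate. For $j<J$, let $j^+$ be the node that follows leaf $j$. It is the ancestor whose left subtree ends with $j$.

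Give each node $v$ an independent uniform direction $u_v\in\{\pm q^{-1/2}\}^q$. If $v$ has height $h$, let $A_v,s_v,P_v$ be the functions above with $u=u_v$ and $R=R_h$, evaluated at $x^h$. The functions $A_v$ and $s_v$ vanish outside
$$H_v=\{x:\langle u_v,x^h\rangle>\|x^h\|/4\}.$$
By Hoeffding's inequality, for every fixed $x\in\mathbb R^n$,
$$\mathbb P(x\in H_v)\le e^{-q/32}. \tag{8}$$

Set $M_0=10R_0$, $M_h=8R_h+2M_{h-1}$ and $P_{J^+}=0$. For a leaf $j$, and for a node $v$ of height $h\ge1$ with left and right children $v0,v1$, define
$$F_j=A_j+s_j(r+P_{j^+}),\qquad F_v=A_v+(1-s_v)F_{v0}+s_v(M_{h-1}+F_{v1}). \tag{9}$$
By induction, $0\le F_v\le M_h$. Put
$$f=F_{\rm root}-\sum_{h=0}^DU(x^h).$$

The terms $P_j$ of the leaves do not occur in $f$. Their role will be played by a function $S$ that can be observed only through noise.

Let $\pi_j$ be the product, over the proper ancestors $v$ of $j$, of $1-s_v$ if $j$ lies to the left of $v$ and of $s_v$ otherwise. Then $\sum_jπ_j=1$. Call $S$ a *signal* if it has two properties on $\mathcal X$.

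- **(S1)** If $\pi_j(x)=1$, then $\nabla_{x^h}S=0$ for $h\ge1$ and $\|\nabla_{x^0}S\|\le1/10$. If also $\|x^0\|<r$, then $\nabla_{x^0}S=\kappa u_j$.
- **(S2)** $\|\nabla_{x^h}S\|\le1/4$ for every $h\ge1$.

**Lemma 2.** The first three derivatives of $\varepsilon f$ are $\widetilde O(1)$ on $\mathbb R^n$, and $|\varepsilon f|=\widetilde O(1)$ on $\mathcal X$. If $S$ is a signal and $x\in\mathcal X\setminus H_J$, there is a unit vector $d$ with $x+d/3\in\mathcal X$ and $\partial_d(f+S)(x)\ge\kappa/2$.

*Proof. Bounds.* Since $R_h\le2^{h/3}R_0$, we have $M_h\le C2^hR_0$. In both parameter settings this gives $\varepsilon M_h\le CR_h^3$.

Let $\mu_0(h)=\varepsilon M_h$. For $1\le k\le3$, let $\mu_k(h)$ be the supremum of $\varepsilon\|\nabla^kF_v\|$ over nodes of height $h$. By (7), (9) and Leibniz's rule, $\mu_k(0)\le C\kappa^{-2}r^{3-k}$ and
$$\mu_k(h)\le\mu_k(h-1)+C\kappa^{-2}r^{3-k}+C\sum_{i=1}^kR_h^{-i}\mu_{k-i}(h-1).$$
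The first coefficient is $1$ because (9) takes a convex combination of the children. Induction on $k$, summing over $h$ at each step, gives $\mu_k(h)=\widetilde O(R_h^{3-k})$. The terms $U$ are covered by (7) and, on $\mathcal X$, by $\varepsilon\sqrt q\le1$.

*Ascent direction.* Descend from the root, going left when $s_v(x)=0$ and right when $s_v(x)=1$. At these extreme values $\nabla s_v=0$. Thus $\nabla F_{\rm root}$ equals the gradient of $F$ at the node where the descent stops, plus the gradients $\nabla A_v$ of that node's proper ancestors.

Suppose that the descent stops at an internal node $v$ of height $h$, so $0<s_v<1$. Then $\|x^h\|\ge r$ and
$$\nabla_{x^h}f=\nabla(A_v-U)+(M_{h-1}+F_{v1}-F_{v0})\nabla s_v+\lambda\nabla P_v$$
for some $\lambda\in[0,1]$. The coefficient of $\nabla s_v$ is nonnegative. Lemma 1 and (S2) give slope at least $1/4$.

Otherwise the descent reaches a leaf $j$, and $\pi_j=1$. If $s_j<1$, apply Lemma 1 in block $0$ with $p=\nabla_{x^0}S$. This is allowed by (S1), and the coefficient $r+P_{j^+}$ of $\nabla s_j$ is nonnegative.

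If $s_j=1$, then $x\in H_j$, so $j<J$. The descent went left at $v=j^+$, so $s_v=0$. In the block of $v$, the gradient of $f+S$ is $\nabla(A_v-U+P_v)$. Apply Lemma 1 with $p=\nabla P_v$. ∎

### C. Realization as a Yield

We first construct a random margin function $m(\cdot,\omega)$ whose underlying sample $\omega$ is concealed. A general method may draw independent copies and simulate each at any designs. A paired method uses each copy for one pair. Subsection F removes the concealment.

**Lemma 3.** For every choice of the directions, the margin constructed below is $C^\infty$ with its first three derivatives bounded by $1$. The first three derivatives of $Y(x,\tau)$ are bounded by $0.9$ on $\mathbb R^n\times\mathbb R$. Moreover, $\|\mathcal G(x)\|\ge\varepsilon/\widetilde O(1)$ on $\mathcal X\setminus H_J$.

*Proof.* We mix two types of samples and then rescale. Let $\theta_0$ have density $p_0(t)\propto w(t/2)$, which is constant on $[-2,2]$.

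*Plain samples.* Let $K=\widetilde O(1)$, $K\ge1$, bound $|\varepsilon f|$ on $\mathcal X$ for all directions. A plain sample has margin $\theta_0+\varepsilon f(x)/K$. On $\mathcal X$ its yield gradient is $p_0(0)\varepsilon\nabla f/K$. By Lemma 2, the first three derivatives of its margin and of its guard-banded yield are $\widetilde O(1)$.

*Noisy samples, general case.* Define $\chi_j$ as $\pi_j$ was defined, but with factors $w(6s_v)$ and $w(6-6s_v)$ in place of $1-s_v$ and $s_v$. The functions $\chi_j$ have disjoint closed supports and $\widetilde O(1)$ derivatives up to order three. Also, $\chi_j=1$ near every point where $\pi_j=1$.

Let $\mathbb P_0$ be the law under which $\theta$ is uniform on $[-1,1]$ and $a$ is an independent uniform signed coordinate vector in $\mathbb R^q$. Given $\theta_0$, draw independent pairs $(\theta_j,a_j)$, one for each leaf, with density
$$1+\kappa q\varepsilon\,w\big((\theta_0+\theta_j)/r\big)\langle a_j,u_j\rangle \tag{10}$$
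relative to $\mathbb P_0$. The second term is odd in $a_j$ and has size at most $\kappa_1\varepsilon$, so (10) is a probability density. The margin is
$$m=\theta_0+\sum_j\chi_j(x)\big(\theta_j+W(\langle a_j,x^0\rangle)\big).$$
Locally at most one term of the sum is nonzero, so the first three derivatives are $\widetilde O(1)$.

Split the guard-banded yield according to the two terms of (10). The first part has $\widetilde O(1)$ derivatives because $p_0$ is smooth. At $\tau=0$ it equals $1/2$ by symmetry. In the second part, $|\theta_0|\le1+2r$, so $p_0(\theta_0)=p_0(0)$. Integrating over $\theta_0$ shows that this part is $p_0(0)\varepsilon S(x,\tau)$, where
$$S(x,\tau)=\kappa qr\sum_j\mathbb E_0\Big[\langle a,u_j\rangle\,W\Big(\frac{\chi_jW(\langle a,x^0\rangle)-(1-\chi_j)\theta-\tau}r\Big)\Big].$$
A summand vanishes where $\chi_j=0$. Hence $\|\nabla^k(\varepsilon S)\|=\widetilde O(\varepsilon r^{1-k})=\widetilde O(1)$ for $k\le3$.

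Put $S(x)=S(x,0)$. If $x\in\mathcal X$ and $\pi_j(x)=1$, then $S$ locally depends only on $x^0$, and
$$\partial S/\partial x^0_i=\kappa u_{j,i}\,w(x^0_i/r).$$
This proves (S1). The derivative of $S$ with respect to $\chi_j$ is at most $3\kappa\sqrt q=3\kappa_1$ in size, and $\|\nabla_{x^h}\chi_j\|\le C$. This proves (S2). On $\mathcal X$, the yield gradient of this type is $p_0(0)\varepsilon\nabla S$.

*Noisy samples, paired case.* Put
$$S(x)=w(\|x\|/\sqrt n)\sum_j\pi_j(x)P_j(x).$$
The first factor is $1$ on $\mathcal X$. Where some $\pi_j=1$, all the weights have zero gradient, which gives (S1). For $h\ge1$, we have $\sum_j\|\nabla_{x^h}\pi_j\|\le C/r$ and $|P_j|\le2\kappa r$, which gives (S2).

The sum defining $S$ obeys the recursion $S_v=(1-s_v)S_{v0}+s_vS_{v1}$. The Leibniz argument of Lemma 2, with $R_h\ge r$, therefore gives $|S|\le r$ and $\|\nabla^kS\|=\widetilde O(r^{1-k})$ for $k\le3$.

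Let $\zeta\sim\mathcal N(0,I_{n+1})$ be conditioned on $\|\zeta\|^2\le4(n+1)$, and set
$$e(x)=\frac{(\sqrt n,\,x)}{\sqrt{n+\|x\|^2}},\qquad G(x)=\langle\zeta,e(x)\rangle .$$
Since $\|\nabla^ke\|\le Cn^{-k/2}$, the first three derivatives of $G$ are $O(1)$. For every $x$, the variable $G(x)$ has the density
$$p(t)=\phi(t)\,\frac{\mathbb P(\chi^2_n\le4(n+1)-t^2)}{\mathbb P(\chi^2_{n+1}\le4(n+1))},$$
where $\phi$ is the standard normal density and $\chi^2_n$ is a chi-square variable. Thus $p(0)\ge\phi(0)$, and $p,p',p''$ are $O(1)$.

Define the margin $m$ as the solution of
$$m-\varepsilon S(x)\,w(m/r)=G(x). \tag{11}$$
The derivative of the left side in $m$ lies in $[\frac12,\frac32]$. By the implicit function theorem, $m=G+\varepsilon S\,\Gamma(G/r,\varepsilon S/r)$ for a fixed smooth bounded function $\Gamma$ with bounded derivatives. Hence, for $1\le k\le3$,
$$\|\nabla^km\|\le C+\widetilde O(\varepsilon r^{1-k})=\widetilde O(1).$$

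The guard-banded yield is $\int_{\tau-\varepsilon S(x)w(\tau/r)}^\infty p$. Its first three derivatives are also $\widetilde O(1)$. At $\tau=0$ its design gradient is $p(0)\varepsilon(\nabla S+\widetilde O(\varepsilon r))$.

*Mixing and rescaling.* Mix plain and noisy samples in the proportion that gives $\nabla f$ and $\nabla S$ equal coefficients. This proportion does not depend on the directions. Let $M=\widetilde O(1)$, $M\ge1$, bound the first three derivatives of the resulting margin and guard-banded yield.

With probability $1/(2M^4)$, use this margin divided by $M$. Otherwise use an $\mathcal N(0,1)$ margin that is constant in $x$. The derivatives of the margin are now at most $1$, and those of $Y$ are at most $0.5+0.4$. On $\mathcal X$,
$$\nabla Y=c\,\varepsilon\big(\nabla(f+S)+o(\kappa)\big),\qquad1/c=\widetilde O(1).$$

Take $d$ from Lemma 2. The projection inequality $\langle\nabla Y-\mathcal G,\ d/3-\mathcal G\rangle\le0$, together with $\|\nabla Y\|\le1$, gives $\|\mathcal G\|\ge\partial_dY/4\ge c\varepsilon\kappa/16$. ∎

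### D. Information in One Stage

A *call* is one simulation in the general case and one pair in the paired case. We reveal the type of every sample to the method, and we fix the method's random seed. In the paired case we drop the conditioning on $\zeta$. This changes the law of $B$ calls by at most $Be^{-n/2}$ in total variation.

Let $\mathcal O_j$ be the simulator obtained by replacing $A_v$ and $s_v$ by zero for leaf $j$ and all later nodes. It has three properties.

- It agrees with the true simulator at any design outside $H_j$ and all later sets $H_v$.
- It involves no direction after leaf $j$ and no pair $(\theta_k,a_k)$ with $k>j$. Indeed, each internal $P_v$ is multiplied by the switch of the preceding leaf. Likewise, $\pi_k$ and $\chi_k$ vanish when the switch of the node preceding leaf $k$ is zero.
- It involves $u_j$ only through the noisy samples.

**Lemma 4.** Condition on all directions before leaf $j$. In the general case, also condition on the type, $\theta_0$ and $(\theta_k,a_k)_{k<j}$ of every sample. The answers $Z$ to any $Q$ adaptive calls of $\mathcal O_j$ satisfy
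$$I(u_j;Z)\le\Lambda Qr\varepsilon^2,\qquad\text{where }1\le\Lambda=\widetilde O(1).$$

*Proof. General case.* Each call reveals at most one new pair $(\theta_j,a_j)$. These pairs are independent across samples, given $u_j$ and the conditioning. By (10), the Kullback–Leibler divergence of each from $\mathbb P_0$ is at most its chi-square divergence, which is at most
$$\varepsilon^2\,\mathbb P_0(|\theta_0+\theta|\le2r)\le2r\varepsilon^2 .$$
The chain rule gives the claim.

*Paired case.* Write $u=u_j$ and $\mathsf h(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$. Suppose that a bit with prior $(b,1-b)$ selects one of two densities $p_1,p_2$. Bounding divergence by chi-square divergence, and then applying Cauchy–Schwarz, shows that the information about the bit is at most
$$b(1-b)\int\frac{(p_1-p_2)^2}{bp_1+(1-b)p_2}\le\mathsf h(p_1,p_2).$$
The coordinates of $u$ are independent, so
$$I(u;Z)\le\sum_iI(u_i;Z\mid u_{-i})=\sum_{t\le Q}\sum_iI(u_i;Z_t\mid Z_{<t},u_{-i}).$$
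It therefore suffices to prove, for every $u$ and every pair $x,x'$, that
$$\sum_i\mathsf h(p_u,p_{u^{(i)}})=\widetilde O(r\varepsilon^2). \tag{12}$$
Here $p_u$ is the joint density of the two margins $(m,m')$ of a noisy sample, and $u^{(i)}$ is $u$ with coordinate $i$ negated.

We may assume $x\ne x'$, since a second distinct design only adds information. We may also assume $\|x\|\le2\sqrt n$, since $S$ vanishes outside this ball. Put $\Delta=\|e(x)-e(x')\|$.

Under $\mathcal O_j$ we have $S=S_0+\langle u,V\rangle$, where $S_0$ does not depend on $u$ and
$$V(x)=\kappa\,w(\|x\|/\sqrt n)\,\pi_j(x)\,w(\|x^0\|/r)\,x^0 .$$
The weights here use the switches of $\mathcal O_j$. For all $\|u\|\le1$, both $S$ and $V$ are bounded by $r$ and are $\widetilde O(1)$-Lipschitz.

The first coordinate of $e(x)$ is at least $1/\sqrt5$, and that of $e(x')$ is positive. So $\|e(x)+e(x')\|\ge1/\sqrt5$. If $\Delta\le0.1$, inverting $e$ gives $\|x-x'\|\le C\sqrt n\,\Delta$. Using boundedness when $\Delta>0.1$, we obtain in all cases
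$$|S(x)-S(x')|+\|V(x)-V(x')\|=\widetilde O(\sqrt n\,\Delta). \tag{13}$$

Move linearly from $u$ to $u^{(i)}$ in unit time. Then $\varepsilon S(x)$ and $\varepsilon S(x')$ change at the rates $\delta_i=-2\varepsilon u_iV_i(x)$ and $\delta_i'=-2\varepsilon u_iV_i(x')$. Since $n/q=\widetilde O(1)$, (13) gives
$$\sum_i\Big(\frac{\delta_i^2+\delta_i'^2}{r^2}+\frac{(\delta_i-\delta_i')^2}{\Delta^2}\Big)=\widetilde O(\varepsilon^2). \tag{14}$$

The variables $\gamma_\pm=(G(x)\pm G(x'))/\|e(x)\pm e(x')\|$ are independent standard normals. By (11), the density of $(m,m')$ is a constant times
$$e^{-(\gamma_+^2+\gamma_-^2)/2}\Big(1-\frac{\varepsilon S(x)}rw'(m/r)\Big)\Big(1-\frac{\varepsilon S(x')}rw'(m'/r)\Big).$$
With $\beta=\delta_iw(m/r)$ and $\beta'=\delta_i'w(m'/r)$, its logarithmic derivative along the path is
$$\frac{\gamma_+(\beta+\beta')}{\|e(x)+e(x')\|}+\frac{\gamma_-(\beta-\beta')}\Delta+O\Big(\frac{|\delta_i|+|\delta_i'|}r\Big).$$
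This score vanishes outside the event $\mathcal E=\{\min(|G(x)|,|G(x')|)\le2r\}$.

By (11), (13) and $\varepsilon\sqrt n\le1$, we have $|m-m'|\le2\Delta(|\gamma_-|+\widetilde O(1))$. Also,
$$|\beta-\beta'|\le|\delta_i-\delta_i'|+C|\delta_i||m-m'|/r .$$
Hence the absolute value of the score is at most
$$\widetilde O(1)\,\mathbf 1_{\mathcal E}\,(1+\gamma_+^2+\gamma_-^2)\Big(\frac{|\delta_i|+|\delta_i'|}r+\frac{|\delta_i-\delta_i'|}\Delta\Big).$$

Given $G(x)$, each $\gamma_\pm$ is Gaussian with mean at most $|G(x)|$ in size and variance at most $1$. The same holds given $G(x')$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}(1+\gamma_+^2+\gamma_-^2)^2\big]\le Cr .$$
Differentiating the square root of the density shows that $\mathsf h(p_u,p_{u^{(i)}})$ is at most one quarter of the largest second moment of the score along the path. Summing over $i$ with (14) proves (12). ∎

### E. Counting the Stages

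**Lemma 5.** Let $Q=\lfloor q/(300\Lambda r\varepsilon^2)\rfloor$. A method that makes at most $JQ/2-1$ calls with concealed samples returns a point of $H_J$ with probability at most $0.55$. The probability includes the random directions.

*Proof.* Treat the output as one more call, and consider the following modified run. Start at stage $j=1$. When a call is submitted, first increase $j$ by one if any of its designs lies in $H_j$. Then answer with $\mathcal O_j$, or stop if $j=J+1$.

*Comparison with the true run.* A call is *premature* if, after this update, one of its designs lies in $H_v$ for the current leaf or a later node. Each call is independent of all directions after the leaf that was current when it was submitted. By (8), a premature call occurs with probability at most $2J^2Qe^{-q/32}$. This is below $0.01$, because $J^2Q\le q\varepsilon^{-6}$ and $q\ge C\log(1/\varepsilon)$.

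If no call is premature, the two runs agree until the modified run stops. In that event, an output in $H_J$ requires all $J$ stages to end.

*Length of a stage.* Call a stage *short* if it ends after fewer than $Q$ answers. Condition on the past at the start of stage $j$ and on the variables in Lemma 4. Then $u_j$ is still uniform.

Let $Z$ be the first $Q$ answers that would be obtained if $\mathcal O_j$ were kept indefinitely, padding with arbitrary calls if necessary. A short stage requires one of at most $2Q$ designs determined by $Z$ to lie in $H_j$. If $Z$ were independent of $u_j$, this event would have probability at most $2Qe^{-q/32}\le e^{-q/64}$. Applying the data-processing inequality to this event gives
$$\mathbb P(\text{stage }j\text{ is short}\mid\text{past})\le\frac{I(u_j;Z)+\log2}{q/64}\le\frac{q/300+\log2}{q/64}\le\frac14 .$$

The expected number of short stages is thus at most $J/4$. If all stages end within $JQ/2$ calls, at least $J/2$ of them are short. By Markov's inequality, this has probability at most $1/2$. Premature calls and the conditioning on $\zeta$ add less than $0.05$. ∎

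### F. Gaussian Process Variables

Divide $\mathbb R$ into $N$ intervals of equal Gaussian probability, and let $i(\xi_1)$ be the index of the interval containing $\xi_1$. Draw independent samples $\omega_1,\dots,\omega_N$ from Lemma 3, and define an instance with $\xi\sim\mathcal N(0,I_2)$ by
$$\tilde m(x,\xi)=m(x,\omega_{i(\xi_1)})+\varepsilon^2\xi_2 .$$
With $\Phi$ the standard normal distribution function, its guard-banded yield is
$$\tilde Y(x,\tau)=\frac1N\sum_i\Phi\big((m(x,\omega_i)-\tau)/\varepsilon^2\big).$$

The derivatives of $\tilde Y$ up to order three are averages of independent, identically distributed, bounded continuous functions. By the uniform law of large numbers, they converge uniformly on $[-2,2]^n\times[-1,1]$ to those of $\mathbb E\,Y(x,\tau-\varepsilon^2\xi_2)$. This limit has derivatives bounded by $0.9$, and its gradient is within $\varepsilon^2$ of that of $Y$.

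Take $N$ large. With probability at least $0.99$, the new instance is regular and its yield gradient is within $2\varepsilon^2$ of $\nabla Y$. By Lemma 3, its gradient mapping then has norm at least $\varepsilon\log^{-C_0}(1/\varepsilon)$ on $\mathcal X\setminus H_J$, for an absolute constant $C_0$.

A general method for this instance can be simulated with concealed samples: draw a new copy whenever it first uses an interval, and add $\varepsilon^2\xi_2$ to each answer. A paired method can be simulated by a paired method unless two rounds use the same interval. This has probability at most $B^2/N$, which is below $0.01$ for large $N$.

Finally, choose $\varepsilon=\sqrt\nu\,\log^{C_0+1}(1/\nu)$. For large $C$, the hypotheses of Theorem 2 imply the conditions on $n$ used in this appendix. Every output of accuracy $\nu$ lies in $H_J$. A method that succeeds on all regular instances therefore gives a method with concealed samples that reaches $H_J$ with probability at least $2/3-0.02>0.55$.

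By Lemma 5, $B>JQ/2-1$. In the general case $J=\Theta(\varepsilon^{-1})$, so
$$B=\widetilde\Omega\big(\varepsilon^{-1}\cdot\varepsilon^{-5/2}\big)=\widetilde\Omega(\nu^{-7/4}).$$
In the paired case $J=\Theta(\varepsilon^{-3/2})$ and $q=\widetilde\Omega(n)$, so
$$B=\widetilde\Omega\big(\varepsilon^{-3/2}\cdot n\varepsilon^{-5/2}\big)=\widetilde\Omega(n/\nu^2).\qquad∎$$
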